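# Sharp Utility Bounds for Differentially Private Models from Their Training Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a differentially private model can overfit when only its training error is known. Take any bounded loss, any $(\epsilon,\delta)$-private algorithm on $n$ samples, and any $m\le n/4$. We prove that the expected generalization error is at most

$$C\Big(e^\epsilon-1+\sqrt{m/n}\Big)\cdot\mathbb E\big[\text{training risk}-\text{minimum empirical risk on }m\text{ samples}\big]+O(\delta).$$

The constant $C$ is universal and the factor in parentheses is optimal. No dimension, logarithm or stability assumption appears. A high probability version shows that, under the Polyak-Łojasiewicz condition, the excess population risk of every private algorithm is linear in its excess empirical risk, up to an $O(1/n)$ term.

The inequality also gives rates with no assumption on the loss class. At a fixed budget $\epsilon$, excess empirical risk $O(n^{-a})$ forces excess population risk $O(n^{-a})$ for all $a$ below a critical exponent. This exponent is positive for every $\epsilon$, tends to $1/2$ as $\epsilon\to0$, and tends to $0$ as $\epsilon\to\infty$.

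## 1. Introduction

Utility proofs in differential privacy (DP) usually have two steps. The first bounds the excess empirical risk $\Delta$ of the private model. The second bounds its generalization error, typically by tracking how the particular algorithm reacts to a change of one sample.

Kang et al. (2022) handle the second step differently. They object to stability proofs that reuse the same noise on adjacent datasets, and instead infer stability from $\Delta$ through the Polyak-Łojasiewicz (PL) condition. Their bound on the excess population risk has the form

$$c_1\Delta+c_2\log(n)\sqrt{\Delta}+c_3\log(n)/n. \tag{1}$$

The square root turns an optimization error of order $p/(n\epsilon)^2$ in dimension $p$ into their rate $\sqrt p/(n\epsilon)$. Their argument for (1) uses the algorithm only through $\Delta$, and it never uses privacy. This suggests a question:

*How much can a model overfit if we know only its training error and that it is private?*

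We answer it for arbitrary bounded losses. Our contributions are as follows.

1. We bound the generalization error by a multiple of the amount by which the training risk exceeds the minimum empirical risk of a smaller sample. The optimal multiplier has order $e^\epsilon-1+\sqrt{m/n}$ (Theorems 1 and 6).
2. We give a high probability version. Under the PL condition it removes the square root and both logarithms from (1), without smoothness or a unique minimizer (Theorems 2 and 3).
3. For gradient perturbation with $\alpha$-Hölder smooth losses, this improves the rate $n^{-\alpha/(1+2\alpha)}$ of Kang et al. to $1/n+n^{-4\alpha/(1+\alpha)}$, up to logarithms (Theorem 4).
4. We show that privacy alone carries polynomial rates from the training set to the population, up to a critical exponent that depends on $\epsilon$ (Theorems 5 and 7).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the upper bounds and Section 5 the lower bounds. Section 6 concludes, and Appendix A contains the proofs.

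**Table 1.** Excess population risk in terms of $\Delta$, for $\epsilon\le1$, with $\delta$ terms and constant factors omitted. E. means in expectation and H.P. means with high probability.

| | Assumptions | Utility bound | Type |
|---|---|---|---|
| Wang et al. (2016) | bounded, DP | $\Delta+\epsilon$ | E. |
| Kang et al. (2022) | bounded, Lipschitz, PL | $\Delta+\log(n)\sqrt\Delta+\log(n)/n$ | H.P. |
| Theorem 3 | bounded, Lipschitz, PL, DP | $\Delta+1/n$ | H.P. |
| Theorem 5 | bounded, DP, $\Delta=O(n^{-a})$, $a$ below a threshold | $n^{-a}$ | E. |

## 2. Related Work

Privacy implies a generalization error of order $\epsilon$ (Dwork et al. 2015; Bassily et al. 2016; Jung et al. 2020), with refinements for queries of small variance (Feldman and Steinke 2017). For a fixed budget and a fixed variance, these bounds do not decay with $n$.

The closest general result is due to Wang, Lei and Fienberg (2016). They show that a private approximate empirical minimizer has excess population risk $O(\Delta+\epsilon)$. To obtain consistency, they drive $\epsilon$ to zero by running the algorithm on $\sqrt n$ samples. Our results concern the unmodified algorithm. Privacy cannot be dropped from them, since empirical minimizers can overfit even for convex losses (Shalev-Shwartz et al. 2010).

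Black-box conversions from empirical to population risk, such as the one in Bassily, Smith and Thakurta (2014), lose a square root. Optimal convex rates came from stability analyses of specific algorithms (Bassily et al. 2019), or from solving a sequence of localized problems (Feldman, Koren and Talwar 2020; Asi, Liu and Tian 2024). Klochkov and Zhivotovskiy (2021) proved the fast rates for stable algorithms on which (1) is built. Menart et al. (2024) study the private empirical risk under PL-type conditions.

Our proof uses the Bernoulli theorem of Bednorz and Latała (2014) in a rate-distortion form due to Liu and Zadik (2026). We derive the version we need by the tensorization argument of Liu (2025), also presented by van Handel (2025). We also use chaining of mutual information (Asadi, Abbe and Verdú 2018), a variant of the supersample of Steinke and Zakynthinou (2020), and the information bounds of Haussler and Opper (1997). The main new ingredient is Lemma 2, which bounds the complexity of a private output distribution on held-out points by its complexity on training points.

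## 3. Preliminaries

The dataset $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $P$. The loss $\ell(z,\theta)$ takes values in $[0,M]$, and $\theta$ ranges over a parameter space $\Theta$. All spaces are standard Borel, and infima are assumed measurable. Write

$$R(\theta)=\mathbb E\,\ell(z,\theta),\qquad R_k(\theta)=\frac1k\sum_{i\le k}\ell(z_i,\theta),\qquad e_k=\mathbb E\inf_\theta R_k(\theta).$$

Averaging over subsamples shows that $e_k$ is nondecreasing and at most $\inf R$ (Mak, Morton and Wood 1999). For the output $\hat\theta$ of an algorithm, set

$$\mathcal E=R(\hat\theta)-\inf R,\qquad \Delta=R_n(\hat\theta)-\inf R_n .$$

The letters $c,C$ denote positive universal constants, and $A\lesssim B$ means $A\le CB$.

**Definition 1 (Differential privacy; Dwork et al. 2006).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one entry.

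Integrating over level sets gives

$$\mathbb E\,h(\mathcal A(S))\le e^\epsilon\,\mathbb E\,h(\mathcal A(S'))+\delta\sup h\qquad\text{for }h\ge0. \tag{2}$$

**Definition 2 (Tail mean; Rockafellar and Uryasev 2000).** For a random variable $Y\ge0$ and $\zeta\in(0,1]$, let

$$\mathrm T_\zeta[Y]=\inf_{s\ge0}\{s+\mathbb E(Y-s)_+/\zeta\}.$$

By Markov's inequality, $Y\le \mathrm T_\zeta[Y]$ with probability at least $1-\zeta$. If $Y\le M$ always and $Y\le y$ with probability $1-\beta$, then $\mathrm T_\zeta[Y]\le y+\beta M/\zeta$.

The following assumptions are used only in Theorems 3 and 4. There $\Theta=\mathbb R^p$, the loss is differentiable, and $R$ has a minimizer $\theta^*$.

**Assumption 1 ($G$-Lipschitz).** $\|\nabla\ell(z,\theta)\|\le G$ for all $z,\theta$.

**Assumption 2 ($\alpha$-Hölder smooth).** For some $\alpha\in(0,1]$, $\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|\le H\|\theta-\theta'\|^\alpha$ for all $z,\theta,\theta'$.

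We say that $R_k$ is *PL at $\theta$* if $\|\nabla R_k(\theta)\|^2\ge2\mu(R_k(\theta)-\inf R_k)$.

**Assumption 3 (PL at one point).** With probability at least $1-\beta$, the risk $R_{\lfloor n/4\rfloor}$ is PL at $\theta^*$.

If $4$ divides $n$ and all datasets of size $n$ are PL at $\theta^*$, then Assumption 3 holds with $\beta=0$, by repeating each point four times.

## 4. Sharp Utility Bounds for Differentially Private Models

Throughout, $m$ is an integer with $1\le m\le n/4$, and

$$\Gamma=e^\epsilon-1+\sqrt{m/n}.$$

### 4.1. Analysis of the generalization error

**Theorem 1.** Every $(\epsilon,\delta)$-DP algorithm satisfies

$$\mathbb E\big[R(\hat\theta)-R_n(\hat\theta)\big]\le C\,\Gamma\,\big(\mathbb E R_n(\hat\theta)-e_m\big)+C\delta M .$$

The proof is in Appendices A.1–A.4. It studies the conditional law of $\hat\theta$ given part of the data, in three steps:

- Chaining bounds the generalization error by an entropy integral of this law, measured on points that may have been held out.
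- Privacy lets us measure the integral on $m$ training points instead.
- If that integral is large, the Bernoulli theorem produces models that fit a random subsample much better than $\hat\theta$ does. The value $e_m$ limits how much better they can be.

**Remark 1.** Let $n^{-1/2}\le\epsilon\le1$ and take $m$ of order $n\epsilon^2$. The bound becomes $C\epsilon(\mathbb ER_n(\hat\theta)-e_m)+C\delta M$. The classical bound is $C(\epsilon+\delta)M$. Thus, in the leading term, the range of the loss is replaced by a difference of two training errors.

### 4.2. Analysis of the excess population risk

Suppose $R$ has a minimizer $\theta^*$. Let $\Omega_m=R_m(\theta^*)-\inf R_m$ be its suboptimality on a sample of size $m$. This quantity does not involve the algorithm.

**Theorem 2.** For every $(\epsilon,\delta)$-DP algorithm and every $\zeta\in(0,1]$,

$$\mathrm T_\zeta[\mathcal E]\le(1+C\Gamma)\,\mathrm T_\zeta[\Delta]+C\Gamma\,\mathrm T_\zeta[\Omega_m]+C\delta M/\zeta .$$

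The proof, in Appendix A.4, applies the same argument to the loss restricted to outputs of large excess risk. Under the PL condition, $\Omega_m$ is controlled by the gradient at a single fixed point. This gives the next result.

**Theorem 3.** Let Assumptions 1 and 3 hold, with $n\ge4$ and $\epsilon\le1$. For every $(\epsilon,\delta)$-DP algorithm, with probability at least $1-\zeta$,

$$\mathcal E\lesssim \mathrm T_\zeta[\Delta]+\frac{G^2\log(e/\zeta)}{\mu n}+\frac{(\delta+\beta)M}{\zeta}.$$

Now consider gradient perturbation, $\theta_{t+1}=\theta_t-\eta(\nabla R_n(\theta_t)+b_t)$, with independent $b_t\sim\mathcal N(0,\sigma^2I_p)$ and output $\theta_T$. Define

$$\Lambda=\frac{324\,G^2\log(n)\log(1/\delta)\,(p+\log(n/\delta))}{n^2\epsilon^2},\qquad g^2=\max\Big\{\Lambda,\ H^{\frac2{1+\alpha}}(\Lambda/\mu)^{\frac{2\alpha}{1+\alpha}}\Big\}.$$

Set $L=\mu g^2/\Lambda$, $\eta=1/(2L)$, $T=\lceil(2L/\mu)\log n\rceil$ and $\sigma^2=18G^2T\log(1/\delta)/(n\epsilon)^2$.

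**Theorem 4.** Let Assumptions 1–3 hold, with $n\ge4$, $\epsilon\le1$ and $0<\delta\le1/e$. Suppose that, with probability at least $1-\beta$, the set $\{R_n-\inf R_n\le B\}$ contains $\theta_0$ and $R_n$ is PL at each of its points. If $g^2\le\min\{G^2,\mu B/2\}$, then gradient perturbation is $(\epsilon,\delta)$-DP, and with probability at least $1-\zeta$,

$$\mathcal E\lesssim\frac{g^2}\mu+\frac{G^2\log(e/\zeta)}{\mu n}+\frac{(\delta+\beta)M}\zeta .$$

Theorems 3 and 4 are proved in Appendix A.5.

**Remark 2.** For fixed $G,H,\mu$ and negligible $\delta,\beta$, the rate is $1/n+(p/(n\epsilon)^2)^{2\alpha/(1+\alpha)}$ up to logarithms. It is $\tilde O(\sqrt p/(n\epsilon))$ once $\alpha\ge1/3$.

Kang et al. state that rate for every $\alpha$, using a normalized variant. We do not use that claim as a benchmark. Every step of the variant has length at least a fixed $\eta$. Under quadratic growth around a unique minimizer, one of any two consecutive iterates therefore has excess risk at least $\mu\eta^2/8$.

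### 4.3. Rates without assumptions on the loss

Theorem 1 compares two sample sizes, so it can be iterated. This eliminates $e_m$ altogether.

**Theorem 5.** Fix a bounded loss, a distribution $P$ and $\epsilon>0$. For each $n$, let $\mathcal A_n$ be $(\epsilon,\delta_n)$-DP, with excess risks $\Delta_n$ and $\mathcal E_n$. Let $a>0$ satisfy either

$$a<c\,e^{-\epsilon},\qquad\text{or}\qquad \epsilon\le\tfrac12\ \text{ and }\ a<\frac12-\frac{C}{\log(1/\epsilon)} .$$

If $\mathbb E\Delta_n+\delta_n=O(n^{-a})$, then $\mathbb E\mathcal E_n=O(n^{-a})$.

The proof is in Appendix A.6. The theorem assumes neither uniform convergence nor that the problem is learnable. Its hypothesis on the training error is needed only for the one distribution $P$.

## 5. Lower Bounds

The first result shows that both terms of $\Gamma$ are necessary.

**Theorem 6.** Let $\epsilon>0$ and $m\le n$.

(a) There are a bounded loss, a distribution and an $(\epsilon,0)$-DP algorithm with

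$$\mathbb E[R(\hat\theta)-R_n(\hat\theta)]\ge\tfrac14(e^\epsilon-1)\big(\mathbb ER_n(\hat\theta)-e_m\big)>0 .$$

(b) If $n\epsilon^2\ge200$, there is such an example with $\mathbb E[R(\hat\theta)-R_n(\hat\theta)]\ge1/(4\sqrt n)$, while $\mathbb ER_n(\hat\theta)-e_m\le1/\sqrt m$ and $\mathbb E\Delta\le4/(n\epsilon)$.

Part (b) also shows that Theorem 1 fails for $m=n$. The second result shows that the threshold in Theorem 5 cannot exceed $1/2$ and must decrease to zero as $\epsilon$ grows.

**Theorem 7.** Let $\epsilon>0$ and $a\in(0,1)$, and suppose $a>1/2$ or $a\ge12/\epsilon$. Then there are a bounded loss, a distribution and $(\epsilon,0)$-DP algorithms with $\mathbb E\Delta_n=O(\log(n)/n)$ and $\inf_n n^a\,\mathbb E\mathcal E_n>0$.

Both theorems are proved in Appendix A.7.

Let $a^*(\epsilon)$ be the supremum of the numbers $a_0\le1$ such that the implication in Theorem 5 holds for all $a<a_0$, in every problem. Theorems 5 and 7 give

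$$c\,e^{-\epsilon}\le a^*(\epsilon)\le\min\{1/2,\ 12/\epsilon\},\qquad \lim_{\epsilon\to0}a^*(\epsilon)=\tfrac12 .$$

## 6. Conclusions

A private model can overfit only in proportion to how much worse it fits the data than an empirical minimizer on a smaller sample. We determined the proportionality factor up to a universal constant. Under the PL condition, this gives fast high probability rates for every private optimizer. For general losses, it gives polynomial rates from the training error alone.

Two questions remain open. Our constants come from the Bernoulli theorem and are not numerically useful. We have also not determined the order of $a^*(\epsilon)$ for large $\epsilon$.

## A. Details of Proofs

Let $\varphi_r(u)=\min\{u^2/r^2,1\}$. The function $\sqrt{\varphi_r}$ is subadditive, and $\int_0^\infty\varphi_r(u)\,dr=2|u|$. For vectors, put $d_r(x,y)=\sum_i\varphi_r(x_i-y_i)$.

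For a boundedly supported probability measure $\nu$ on $\mathbb R^N$ and $K\ge1$, define

$$\Psi^K_r(\nu)=-\int\log\Big(\int e^{-d_r(x,y)/K}\,\nu(dy)\Big)\nu(dx),\qquad W(\nu)=\sup\mathbb E\langle\sigma,X\rangle .$$

The supremum is over couplings of $X\sim\nu$ with a uniform sign vector $\sigma$. Write $\Psi_r=\Psi_r^1$. Note that $\Psi_r^K$ is nonincreasing in $r$.

### A.1. Chaining with private signs

**Lemma 1.** Let $X\sim\nu$ take values in a box of side $M$ in $\mathbb R^N$, and let $\sigma$ be a uniform sign vector. Suppose that, for each $i$, the laws of $X$ given $\sigma_i=1$ and given $\sigma_i=-1$ satisfy the $(\epsilon,\delta)$-DP inequality in both directions. With $\tau=\tanh(\epsilon/2)$,

$$\mathbb E\langle\sigma,X\rangle\le(27\sqrt K+16K\tau)\int_0^\infty\Psi^K_r(\nu)\,dr+8\delta MN .$$

*Proof.* Take $r_0\ge M$ and $r_k=2^{-k}r_0$. Given $(X,\sigma)$, draw independently $X^0\sim\nu$ and, for each $k\ge1$, a point $X^k$ with law proportional to $e^{-d_{r_k}(X,y)/K}\nu(dy)$.

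Let $a_k$ be the expected KL divergence of the conditional law of $X^k$ from $\nu$. Let $b_k=\mathbb E\,d_{r_k}(X,X^k)/K$ and $\psi_k=a_k+b_k$. Then $\psi_k=\Psi^K_{r_k}(\nu)$ for $k\ge1$, and $\psi_0\le NM^2/r_0^2$. By monotonicity,

$$\sum_{k\ge1}r_k\psi_k\le2\int_0^\infty\Psi_r^K(\nu)\,dr. \tag{3}$$

Let $\xi^k_i=X^k_i-X_i^{k-1}$ if this has absolute value at most $3r_k$, and let $\xi_i^k=0$ otherwise. Define $\rho$ by $X=X^0+\sum_{k\ge1}\xi^k+\rho$. We have $\mathbb E\langle\sigma,X^0\rangle=0$.

*The increments.* The triangle inequality gives

$$(\xi^k_i)^2\le18r_k^2\big(\varphi_{r_k}(X_i^k-X_i)+\varphi_{r_{k-1}}(X_i^{k-1}-X_i)\big).$$

The law of $(\sigma,X^{k-1},X^k)$ has KL divergence at most $a_{k-1}+a_k$ from $\mathrm{Unif}\otimes\nu\otimes\nu$. Under that product measure, $\exp(\lambda\langle\sigma,\xi^k\rangle-\lambda^2\|\xi^k\|^2/2)$ has mean at most one. The Donsker–Varadhan inequality with $\lambda=1/(r_k\sqrt K)$ gives

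$$\mathbb E\langle\sigma,\xi^k\rangle\le\frac{a_{k-1}+a_k}\lambda+\frac\lambda2\mathbb E\|\xi^k\|^2\le9\sqrt K\,r_k(\psi_{k-1}+\psi_k).$$

By (3), the sum over $k$ is at most $27\sqrt K\int\Psi_r^K\,dr+5\sqrt K\,r_0\psi_0$.

*The remainder.* Call level $k$ bad for coordinate $i$ if $|X_i^k-X_i|>r_k$. Level $0$ is never bad. If no level is bad, then $\rho_i=0$. If $j$ is the first bad level, the increments before it telescope, so

$$|\rho_i|\le r_{j-1}+\sum_{k\ge j}3r_k=8r_j\le8M .$$

Hence $\mathbb E\|\rho\|_1\le8K\sum_{k\ge1}r_kb_k\le16K\int\Psi_r^K\,dr$.

The vector $\rho$ is a randomized function of $X$. Let $h$ be the positive or negative part of $\rho_i$, and let $u,v$ be its conditional means given the two values of $\sigma_i$, in either order. By (2),

$$u-v-\tau(u+v)=(1-\tau)(u-e^\epsilon v)\le8\delta M .$$

Adding the two parts gives $\mathbb E[\sigma_i\rho_i]\le\tau\mathbb E|\rho_i|+8\delta M$. Sum over $i$ and let $r_0\to\infty$, so that $r_0\psi_0\to0$. ∎

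### A.2. Moving the entropy to the training set

Randomly permuting the input preserves privacy and the joint law of the output and the unordered sample. We may therefore assume that $\mathcal A$ is symmetric. Let $f_\theta(z)$ be any bounded measurable function with $|f_\theta(z)-f_{\theta'}(z)|\le M$.

Put $K=\lfloor n/m\rfloor-3$, so that $K\ge n/(5m)$ and $K\ge1$. Let $N=Km$. Draw the following independently from $P$:

- a block $U$ of $m$ points;
- a block $U'$ of $2m$ points;
- a block $V=(V_{jk})_{j\le m,\,k\le K}$.

Draw independent uniform signs $\sigma_{jk}$. The training set consists of $U$, $U'$, the points $V_{jk}$ with $\sigma_{jk}=-1$, and enough fresh points to reach size $n$. Given $\sigma$, it is an i.i.d. sample from $P$.

Let $\mathcal D=(U,U',V)$, and let $\pi_{\mathcal D}$ be the law of the output given $\mathcal D$. For $\theta\sim\pi_{\mathcal D}$, let $\nu_U$ be the law of $(f_\theta(U_j))_j$ and $\nu_V$ the law of $(f_\theta(V_{jk}))_{j,k}$.

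**Lemma 2.** For every $r>0$,

$$\mathbb E\,\Psi_r^K(\nu_V)\le8e^\epsilon\,\mathbb E\,\Psi_r(\nu_U)+8m\delta\,\varphi_r(M).$$

*Proof.* We use the following bounds of Haussler and Opper (1997). Let $\theta\sim\pi$ be observed through a dominated channel $(Q_\theta)$, and let $A(\theta,\theta')=\int\sqrt{dQ_\theta\,dQ_{\theta'}}$. The mutual information $I$ satisfies

$$-\mathbb E_\theta\log\mathbb E_{\theta'}A(\theta,\theta')\le I\le-\mathbb E_\theta\log\mathbb E_{\theta'}e^{-\mathrm{KL}(Q_\theta\|Q_{\theta'})}, \tag{4}$$

where $\theta,\theta'\sim\pi$ are independent.

*A channel.* Define $\Phi(x)=e^{-x^2/r^2}\big((\sqrt2x/r)^i/\sqrt{i!}\big)_{i\ge0}\in\ell^2$. Then $\|\Phi(x)-\Phi(y)\|^2=2\kappa$, where $\kappa=1-e^{-(x-y)^2/r^2}$. Let $Q_x$ be the law of $\Phi(x)$ plus an i.i.d. standard Gaussian sequence. These laws are mutually absolutely continuous, and

$$\mathrm{KL}(Q_x\|Q_y)=\kappa\le\varphi_r(x-y),\qquad \int\sqrt{dQ_x\,dQ_y}=e^{-\kappa/4}\le1-\varphi_r(x-y)/8. \tag{5}$$

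An *observation at $z$* is a draw from $Q_{f_\theta(z)}$. All observations are independent given $\theta$ and $\mathcal D$.

Let $O_j$ be an observation at $U_j$. Put $q=e^{-\epsilon}$. Let $O'_j$ be blank with probability $1-q$. Otherwise it consists of a uniform index $k\le K$ and an observation at $V_{jk}$. Define

$$H_j=I(\theta;O_1,\dots,O_j,O'_{j+1},\dots,O'_m\mid\mathcal D).$$

*One exchange.* Fix $j$, and let $O_{-j}=(O_1,\dots,O_{j-1},O'_{j+1},\dots,O'_m)$. Its channel involves neither $U_j$ nor any $V_{jk}$. With that channel fixed, let $G(\pi,z)$ be the mutual information between $\theta\sim\pi$ and an observation at $z$, conditional on $O_{-j}$. The chain rule gives

$$H_j-H_{j-1}=\mathbb E\,G(\pi_{\mathcal D},U_j)-\frac qK\sum_k\mathbb E\,G(\pi_{\mathcal D},V_{jk}). \tag{6}$$

Let $\mathcal D'$ be $\mathcal D$ with $U_j$ and $V_{jk}$ exchanged. It has the same law as $\mathcal D$, so

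$$\mathbb E\,G(\pi_{\mathcal D},V_{jk})=\mathbb E\,G(\pi_{\mathcal D'},U_j).$$

If $\sigma_{jk}=-1$, the exchange leaves the unordered training set unchanged. Otherwise it replaces one point. Thus (2) applies to $\pi_{\mathcal D'}$ and $\pi_{\mathcal D}$.

Let $\bar Q(\cdot\mid O_{-j})$ be the predictive law of the observation at $U_j$ under the prior $\pi_{\mathcal D}$. Set

$$h(\theta)=\mathbb E\big[\mathrm{KL}\big(Q_{f_\theta(U_j)}\,\|\,\bar Q(\cdot\mid O_{-j})\big)\mid\theta\big].$$

Convexity of KL and (5) give $0\le h\le\varphi_r(M)$. For any prior $\pi$, the variational formula for mutual information gives $G(\pi,U_j)\le\int h\,d\pi$, with equality for $\pi=\pi_{\mathcal D}$. By (2),

$$G(\pi_{\mathcal D'},U_j)\le e^\epsilon G(\pi_{\mathcal D},U_j)+\delta\varphi_r(M).$$

Substituting in (6) and summing over $j$ yields $H_0\le H_m+mq\delta\varphi_r(M)$.

*The endpoints.* By (4) and (5), $H_m\le\mathbb E\Psi_r(\nu_U)$.

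Let $x,y$ be the vectors of values of $f_\theta,f_{\theta'}$ on $V$. The affinity of the channel $(O'_1,\dots,O'_m)$ is at most

$$\prod_j\Big(1-\frac q{8K}\sum_k\varphi_r(x_{jk}-y_{jk})\Big)\le\exp\Big(-\frac{q\,d_r(x,y)}{8K}\Big).$$

Since $q/8\le1$, inequality (4) and Jensen's inequality give $H_0\ge(q/8)\,\mathbb E\Psi_r^K(\nu_V)$. The lemma follows. ∎

### A.3. The Bernoulli theorem for a prescribed law

The next lemma is a form of the theorem of Liu and Zadik (2026). We derive it from the following consequence of Bednorz and Latała (2014, Theorem 1.1) and the majorizing measure theorem (Talagrand 1987).

*Let $\mathcal T$ be a finite subset of a Euclidean space, and let $b=\mathbb E\max_{t\in\mathcal T}\langle\sigma,t\rangle$. There are sets $\mathcal N_k$ with $|\mathcal N_k|\le2^{2^k}$ such that every $t\in\mathcal T$ can be written as $t'+t''$ with*

$$\|t'\|_1\le C_0b,\qquad\sum_{k\ge0}2^{k/2}\operatorname{dist}_2(t'',\mathcal N_k)\le C_0b, \tag{7}$$

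*where $C_0$ is universal.*

**Lemma 3.** For every boundedly supported $\nu$, $\int_0^\infty\Psi_r(\nu)\,dr\le100\,C_0W(\nu)$.

*Proof.* First let $\nu$ have $s$ atoms with rational weights, and let $N$ be a multiple of their common denominator. Let $\mathcal T$ be the set of sequences $(t^1,\dots,t^N)$ whose empirical law is $\nu$, viewed as concatenated vectors.

Select a maximizer in the definition of $b$, and then a uniformly random block. This couples $\nu$ with uniform signs, so $b\le NW(\nu)$.

For $t\in\mathcal T$, define

$$c_r(t)=\min_k\min_{u\in\mathcal N_k}\{2^k+d_r(t,u)\}.$$

Write $v_k=\operatorname{dist}_2(t'',\mathcal N_k)$. Choosing the first $k$ with $v_k\le2^{k/2}r$ gives

$$c_r(t)\le2\sum_i\varphi_r(t'_i)+3+6\sum_{k\ge0}2^k\mathbf 1\{r<2^{-k/2}v_k\}.$$

By (7), for every $r_1>0$,

$$\int_0^{r_1}c_r(t)\,dr\le10\,C_0NW(\nu)+3r_1. \tag{8}$$

Let $\bar c_r$ be the average of $c_r$ over $\mathcal T$. At least half of $\mathcal T$ has $c_r(t)\le2\bar c_r$. These points use at most $2\cdot4^{\bar c_r}$ centers $u$. So a fraction at least $4^{-\bar c_r-1}$ of $\mathcal T$ shares one center. Any two points of this subset satisfy $d_r\le8\bar c_r$.

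The measure $\nu^{\otimes N}$ is constant on $\mathcal T$ and gives it mass at least $(N+1)^{-s}$. For $t$ in the subset,

$$N\Psi_r(\nu)=-\log\int e^{-d_r(t,y)}\nu^{\otimes N}(dy)\le10\bar c_r+\log4+s\log(N+1).$$

Integrate over $(0,r_1)$ and use (8). Divide by $N$, let $N\to\infty$, and then let $r_1\to\infty$.

For general $\nu$, approximate weakly by such measures inside a fixed compact box. Both $W$ and each $\Psi_r$ are continuous under this convergence. Fatou's lemma completes the proof. ∎

### A.4. Proofs of Theorems 1 and 2

Use the construction of Appendix A.2, and write

$$F_{\rm test}=\mathbb E\int f_{\hat\theta}\,dP,\qquad F_{\rm train}=\mathbb E\,\frac1n\sum_if_{\hat\theta}(z_i).$$

If $\sigma_{jk}=1$, then $V_{jk}$ is independent of the output. Otherwise it is a training point. By symmetry of the algorithm,

$$F_{\rm test}-F_{\rm train}=\frac2N\,\mathbb E\sum_{j,k}\sigma_{jk}f_{\hat\theta}(V_{jk}).$$

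Given $\mathcal D$, flipping one sign replaces one training point, so Lemma 1 applies to $\nu_V$. Combine it with Lemmas 2 and 3. Since $e^\epsilon(K^{-1/2}+\tau)\lesssim\Gamma$, there is a universal $C_1$ with

$$F_{\rm test}-F_{\rm train}\le C_1\Gamma\,\frac{\mathbb E\,W(\nu_U)}m+C_1\delta M. \tag{9}$$

It remains to bound $W(\nu_U)$. Given $\mathcal D$, couple $\theta\sim\pi_{\mathcal D}$ in any way with uniform signs $\sigma'_1,\dots,\sigma'_m$. These signs are independent of $\mathcal D$. Give $U_j$ the weight $1-\sigma'_j$, and give each point of $U'$ the weight $1$. Denote the weights by $w_z$. Then

$$\sum_j\sigma'_jf_\theta(U_j)=\sum_{z\in U\cup U'}f_\theta(z)-\sum_{z\in U\cup U'}w_zf_\theta(z). \tag{10}$$

The first sum on the right has expectation $3mF_{\rm train}$.

The total weight $|w|$ lies in $[2m,4m]$ and has mean $3m$. Each normalized weight $w_z/|w|$ is at most $1/m$. Therefore $w/|w|$ is a convex combination of uniform distributions on $m$-point subsets of $U\cup U'$. Its coefficients depend only on $\sigma'$.

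*Proof of Theorem 1.* Take $f_\theta(z)=\ell(z,\theta)$. On each $m$-point subset, bound the average loss below by its infimum over $\theta$. This bound does not depend on the coupling and has expectation $e_m$. So (10) gives

$$\mathbb EW(\nu_U)\le3m\big(\mathbb ER_n(\hat\theta)-e_m\big).$$

Substitute in (9). ∎

*Proof of Theorem 2.* Fix $s_1,s_2\ge0$ and put

$$s=(1+3C_1\Gamma)s_1+4C_1\Gamma s_2,\qquad E=\{\theta:R(\theta)-R(\theta^*)>s\}.$$

Take $f_\theta(z)=\mathbf 1_E(\theta)(\ell(z,\theta)-\ell(z,\theta^*))$, and let $p_E=\mathbb P[\hat\theta\in E]$. Then

$$F_{\rm test}=sp_E+\mathbb E(\mathcal E-s)_+,\qquad F_{\rm train}\le s_1p_E+\mathbb E(\Delta-s_1)_+ .$$

On an $m$-point subset, the average of $-f_\theta$ is at most $\mathbf 1_E(\theta)\Omega\le s_2\mathbf 1_E(\theta)+(\Omega-s_2)_+$. Here $\Omega$ is the suboptimality of $\theta^*$ on that subset, and it has the law of $\Omega_m$. So (10) gives

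$$\mathbb EW(\nu_U)\le3mF_{\rm train}+4m\big(s_2p_E+\mathbb E(\Omega_m-s_2)_+\big).$$

Substitute in (9). The terms containing $p_E$ cancel, leaving

$$\mathbb E(\mathcal E-s)_+\le(1+3C_1\Gamma)\,\mathbb E(\Delta-s_1)_++4C_1\Gamma\,\mathbb E(\Omega_m-s_2)_++C_1\delta M .$$

Divide by $\zeta$, add $s$, and take the infimum over $s_1,s_2$. ∎

### A.5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take $m=\lfloor n/4\rfloor\ge n/7$, so $\Gamma\le3$. Outside an event of probability $\beta$,

$$\Omega_m\le Y:=\|\nabla R_m(\theta^*)\|^2/(2\mu).$$

The vectors $\nabla\ell(z_i,\theta^*)$ are independent and centered, with norm at most $G$. Hoeffding's inequality in Hilbert space (Pinelis 1994) gives $\mathbb P[Y>s]\le2e^{-m\mu s/G^2}$. Choosing $s=G^2\log(2/\zeta)/(m\mu)$ in Definition 2 yields

$$\mathrm T_\zeta[\Omega_m]\le\frac{G^2(1+\log(2/\zeta))}{m\mu}+\frac{\beta M}\zeta .$$

Apply Theorem 2. ∎

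*Proof of Theorem 4.* The gradient has sensitivity $2G/n$. So the algorithm is $\rho$-zero-concentrated private with $\rho=\epsilon^2/(9\log(1/\delta))$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun and Steinke 2016), and hence $(\epsilon,\delta)$-DP.

Since $L\ge\mu$ and $g\le G$, we have $T\le3(L/\mu)\log n\le n^2$. By the chi-square bound of Laurent and Massart (2000), with probability at least $1-\delta$, every $t<T$ satisfies

$$\|b_t\|^2\le\sigma^2(2p+3\log(T/\delta))\le\Lambda L/\mu=g^2 .$$

The choice of $g$ gives $L\ge H^{1/\alpha}g^{1-1/\alpha}$, so $Hu^\alpha\le g+Lu$ for $u\ge0$. As in Nesterov (2015), it follows that

$$R_n(\theta+v)\le R_n(\theta)+\langle\nabla R_n(\theta),v\rangle+L\|v\|^2+g^2/(2L).$$

Put $h_t=R_n(\theta_t)-\inf R_n$, and work on the event that the noise bound and the PL hypothesis both hold. If $h_t\le B$, then

$$h_{t+1}\le h_t+\frac{-\|\nabla R_n(\theta_t)\|^2+\|b_t\|^2+2g^2}{4L}\le\Big(1-\frac\mu{2L}\Big)h_t+\frac\mu{2L}\cdot\frac{3g^2}{2\mu}.$$

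Since $3g^2/(2\mu)\le B$, induction gives $h_t\le B$ for all $t$. The PL inequality also gives $h_0\le G^2/(2\mu)$. Therefore

$$\Delta\le\frac{G^2}{2\mu n}+\frac{3g^2}{2\mu}$$

with probability at least $1-\beta-\delta$. Apply Theorem 3. ∎

### A.6. Proof of Theorem 5

Let $\omega_k=\inf R-e_k\in[0,M]$. Fix an integer $K\ge4$, and take $m=\lfloor n/K\rfloor$ for $n\ge K$. Let $A=C(e^\epsilon-1+K^{-1/2})$, where $C\ge1$ is the constant of Theorem 1.

The expected generalization error equals $\mathbb E\mathcal E_n+\omega_n-\mathbb E\Delta_n$. Also,

$$\mathbb ER_n(\hat\theta)-e_m=\mathbb E\Delta_n+\omega_m-\omega_n\ge0 .$$

So Theorem 1 gives

$$\mathbb E\mathcal E_n+(1+A)\,\omega_n\le A\,\omega_{\lfloor n/K\rfloor}+O(n^{-a}). \tag{11}$$

Suppose that $K^aA/(1+A)<1$, and put $u_n=n^a\omega_n$. Since $\mathcal E_n\ge0$, inequality (11) gives $u_n\le\lambda u_{\lfloor n/K\rfloor}+O(1)$ for large $n$, with some $\lambda<1$. Thus $u_n$ is bounded. Using (11) again gives $\mathbb E\mathcal E_n=O(n^{-a})$.

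It remains to choose $K$.

- With $K=4$, we have $A\le Ce^\epsilon$. The condition holds if $a<e^{-\epsilon}/(2C\log4)$.
- If $\epsilon\le1/2$, take $K=\lceil\epsilon^{-2}\rceil$. Then $K^aA\le6C\epsilon^{1-2a}$, which is less than $1$ if $a<\frac12-\frac{\log(6C)}{2\log(1/\epsilon)}$. ∎

### A.7. Proofs of Theorems 6 and 7

*Proof of Theorem 6.* (a) Let $P$ be uniform on $\{1,\dots,2n\}$. Let $\theta$ range over its subsets, with $\ell(z,\theta)=\mathbf 1\{z\in\theta\}$. The empty set gives $e_m=0$.

Include each $z$ in $\hat\theta$ independently, with probability $1/(1+e^\epsilon)$ if $z\in S$ and $1/2$ otherwise. Replacing a sample changes at most one of these probabilities in each direction. The likelihood ratio is therefore at most

$$\frac{1+e^\epsilon}2\cdot\frac{2e^\epsilon}{1+e^\epsilon}=e^\epsilon .$$

The expected training risk is $1/(1+e^\epsilon)$. At least half of the domain lies outside $S$. Hence the expected generalization error is at least

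$$\frac12\Big(\frac12-\frac1{1+e^\epsilon}\Big)=\frac{e^\epsilon-1}{4(1+e^\epsilon)} .$$

(b) Let $z$ be a uniform sign, $\theta\in\{\pm1\}$ and $\ell=1-z\theta$. Output the sign of $\sum_iz_i+Y$, where $Y$ is Laplace with scale $2/\epsilon$. This is $(\epsilon,0)$-DP, and $\mathbb E\Delta\le2\mathbb E|Y|/n=4/(n\epsilon)$.

For the mean $\bar z$ of $k$ signs, the second and fourth moments give $1/\sqrt{3k}\le\mathbb E|\bar z|\le1/\sqrt k$. The expected generalization error is thus at least $1/\sqrt{3n}-4/(n\epsilon)\ge1/(4\sqrt n)$. Finally, $\mathbb ER_n(\hat\theta)\le1$ and $e_m\ge1-1/\sqrt m$. ∎

*Proof of Theorem 7.* The example is a union of random energy models (Derrida 1981). A data point is an array of independent uniform signs $z_{jh}$, where $j\ge1$ and $h\le2^j$. The parameters are $0$ and the pairs $(j,h)$. For $\gamma\in(0,1/4]$, set

$$\ell(z,0)=1,\qquad\ell(z,(j,h))=1+j^{-a}(\gamma-z_{jh}).$$

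The pair $(j,h)$ has excess population risk $\gamma j^{-a}$. Write $\bar z_{jh}$ for the sample mean of $z_{jh}$.

Let $J(x)=\int_0^x\operatorname{artanh}(u)\,du$, so $J(1)=\log2$. The mean $\bar z$ of $n$ signs satisfies

$$e^{-nJ(x)}/(n+1)\le\mathbb P[\bar z=x]\le e^{-nJ(x)}$$

at each attainable value $x$. It also satisfies $\mathbb P[\bar z\ge x]\le e^{-nJ(x)}$ for $x\in[0,1]$.

*The algorithm.* Let $F$ be the maximum of $(x-\gamma)(J(x)/\log2)^{-a}$ over $[\gamma,1]$. Since $J'(x)\to\infty$ as $x\to1$, a maximizer $x_*$ is interior. It satisfies

$$(x_*-\gamma)J'(x_*)=J(x_*)/a .$$

We can choose $\gamma$ so that $4J'(x_*)<\epsilon$:

- If $a>1/2$, the inequality $J(x)\le xJ'(x)/2$ gives $x_*\le2a\gamma/(2a-1)$. Take $\gamma$ small.
- If $a\ge12/\epsilon$, take $\gamma=1/4$. Either $x_*\le1/2$ or $J'(x_*)\le4\log(2)/a$. In both cases $J'(x_*)<3/a$.

Put $\lambda=\epsilon/4>J'(x_*)$ and $j_n=\lceil nJ(x_*)/\log2\rceil\le n$. Output $(j_n,h)$ with probability proportional to $\exp(\lambda n\bar z_{j_nh})$. Replacing a sample changes each exponent by at most $2\lambda$, so the algorithm is $(\epsilon,0)$-DP. Its excess population risk is at least $\gamma n^{-a}$.

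In the rest of the proof, $n$ is large and constants may depend on $a,\gamma,\epsilon$.

*The empirical optimum.* By a union bound, with probability at least $1-1/n$, every positive $\bar z_{jh}$ satisfies

$$nJ(\bar z_{jh})\le j\log2+2\log n .$$

For $j>n$ this holds automatically. If $x=\bar z_{jh}>\gamma$, it follows that $j\ge(nJ(x)/\log2)(1-O(\log(n)/n))$. Hence

$$\inf R_n\ge1-n^{-a}F\,\big(1+O(\log(n)/n)\big). \tag{12}$$

*The private output.* Let $u=C_2\log(n)/n$, and choose an attainable $x\in[x_*-2u,\,x_*-u]$. For large $C_2$, we have $2^{j_n}\mathbb P[\bar z=x]\ge n$. So with probability at least $1-e^{-n}$, some $h$ has $\bar z_{j_nh}=x$. On this event, the normalizing sum of the algorithm is at least $e^{\lambda n(x_*-2u)}$.

Let $v=C_3\log(n)/n$. Convexity gives $J(x_*)-J(y)\le J'(x_*)(x_*-y)$. The expected total weight of the indices with $\bar z_{j_nh}\le x_*-v$ is therefore at most

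$$2(n+1)\exp\big(\lambda nx_*-(\lambda-J'(x_*))\,nv\big).$$

For large $C_3$, this is at most $e^{\lambda n(x_*-2u)}/n$. Thus, with probability $1-O(1/n)$, the output has $\bar z_{j_nh}>x_*-v$, and

$$R_n(\hat\theta)\le1-n^{-a}F\,\big(1-O(\log(n)/n)\big).$$

Together with (12) and boundedness of the loss, this gives $\mathbb E\Delta_n=O(\log(n)/n)$. ∎
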